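# Similarity Networks Whose Hypothesis Variable Is Not a Root

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines similarity networks in which the hypothesis variable may have parents. There are three results. (1) When local networks are read as minimal I-maps, their topologies alone can confine the relative priors of chosen hypotheses to any semialgebraic set of positive probability vectors defined over the integers. The construction uses auxiliary hypotheses, but only two binary findings and only pairwise comparisons. (2) Deciding whether such topologies are consistent is complete for the existential theory of the reals. (3) For every $r\ge2$, some strictly positive distributions on $n$ findings have a similarity network of linear size that compares $r$ hypotheses at a time, while every Bayesian multinet, and every similarity network with no comparison of that size, needs a table of $2^{\Omega(\sqrt n)}$ rows. This bound concerns full tables over the same variables, and it holds even if each local network may err by $1/(40r)$ in total variation.

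## 1 Introduction

A model builder usually obtains two kinds of judgments from an expert: first a graph, and then the numbers that quantify it. For a single Bayesian network the two stages are safely separate. Every directed acyclic graph can be quantified, and drawing it does not fix the prior of any hypothesis.

Similarity networks [Heckerman, 1990] replace the single graph by several local networks, each conditioned on a small set of hypotheses. The original theory assumes that the hypothesis variable is a root, that hypotheses are compared in pairs, that the local networks share an order, and that the distribution is strictly positive. Geiger and Heckerman [1991] drop these assumptions and show that the posterior can still be recovered when no hypothesis has prior zero. They also convert similarity networks to *Bayesian multinets*, whose sets of hypotheses do not overlap (see also [Geiger and Heckerman, 1993]).

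Their proof makes the hypothesis variable a root by reversing arcs, which suggests that the first assumption is merely a convenience. We ask whether it is. What can a similarity network express once the hypothesis variable has parents?

Three answers are given. (1) The graphs can dictate the priors. With the help of auxiliary hypotheses they can impose any semialgebraic condition defined over the integers, even when the other three assumptions are kept. (2) Testing the graphs for consistency is therefore as hard as solving polynomial equations over the reals. Both results read a link as an assertion of dependence, as in [Pearl, 1988]. (3) Overlapping sets can be exponentially more economical than disjoint ones, and sets of size $r$ than sets of all other sizes. The exponent is the square root of the number of findings, size is measured by full tables, and the gap survives approximation.

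The first two results use von Staudt's method of doing arithmetic with points and lines, in the manner of Mnëv [1988]. Boege [2022] applies this method to Gaussian conditional independence. Mossé, Ibeling and Icard [2024] obtain the same complexity for a logic with independence statements about arbitrary events. Li [2024] proves undecidability for a pair of Bayesian networks with unrestricted domains. These constructions use unboundedly many variables or freely chosen events. Here there are three variables, and each local network describes a $2\times2\times2$ table. Evans and Didelez [2015] exploit a related fact, that a marginal independence can identify quantities hidden by selection.

Behind the third result is the familiar observation that conditioning on a common effect induces links [Pearl, 1988; Richardson and Spirtes, 2002]. That observation leaves open whether the induced links are numerically negligible. To show that they need not be, we use equations on a graph in the style of Tseitin [1968], together with the special role of odd cycles in unsigned incidence matrices [Zaslavsky, 1982].

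Section 2 treats priors and consistency, Section 3 treats size, and Section 4 is a summary.

## 2 Knowledge Acquisition and Consistency

### 2.1 Similarity Topologies

The following variation on the secured-building story of Geiger and Heckerman [1991] shows the difficulty:

> Each morning a guard receives two intelligence reports, $x$ and $y$. An expert is asked how they bear on the identity of a person at the gate. For telling workers from executives, neither report matters. For telling workers from visitors, only $x$ matters. For telling spies from workers both matter, and given that the person is one of these two, the reports are independent. The same holds for telling spies from executives.

The expert has mentioned no number. Nevertheless, as shown below, the expert has asserted that executives are exactly as frequent as workers.

Throughout, $h$ is the hypothesis variable and the other variables are *findings*. As in [Pearl, 1988], a Bayesian network of a distribution is a minimal I-map: the distribution factors according to the graph, and ceases to do so if any link is deleted. For a set $A$ of hypotheses, a *comprehensive local network* is a Bayesian network of $P(\cdot\mid A)$. Deleting the nodes that are not connected to $h$ gives an *ordinary local network*.

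A similarity network has an ordinary local network for each set in a connected cover of the hypotheses. A Bayesian multinet has a comprehensive local network for each set in a partition.

**Definition** A *similarity topology* is a connected cover $A_1,\dots,A_k$ of the hypotheses, together with a directed acyclic graph $D_i$ for each $A_i$. A distribution $P$ *fits* the topology if every hypothesis has positive probability and each $D_i$ is an ordinary local network of $P$ for $A_i$. The topology is *consistent* if some distribution fits it.

Suppose $h$ is a root of every $D_i$. Whether $P(\cdot\mid A_i)$ factors according to a graph with root $h$ depends only on the distributions of the findings given each hypothesis. Hence, if $P$ fits, it continues to fit when its prior is replaced by any other positive prior. The same is true when there is only one finding, because its link can be reversed. The smallest remaining case is the following.

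**Definition** A similarity topology is *elementary* if it has two binary findings $x$ and $y$, every $A_i$ is a pair, and every $D_i$ is one of four graphs:

| Type | Graph |
|---|---|
| E | $h$ alone |
| X | $x\to h$ |
| V | $x\to h\leftarrow y$ |
| C | $x\to h\leftarrow y$ and $x\to y$ |

All four graphs agree with the order $x,y,h$. The story above is elementary, with types E, X, V and V.

For a hypothesis $i$, let $M_i$ be the $2\times2$ table of the numbers $P(h=i,x,y)$, with rows indexed by $x$. Its entries sum to the prior of $i$. The findings are independent given $\{i,j\}$ exactly when $\det(M_i+M_j)=0$.

**Lemma 1** *If $P$ fits an elementary topology, then each pair $\{i,j\}$ of the cover satisfies the condition of its type:*

- *E: $M_j$ is a positive multiple of $M_i$.*
- *X: $M_i=u_iv^T$ and $M_j=u_jv^T$, where $v$ is a probability vector and $u_i,u_j$ are linearly independent.*
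- *V: $\det(M_i+M_j)=0$, and at least one of $M_i,M_j$ has rank two.*
- *C: $\det(M_i+M_j)\ne0$.*

*Conversely, a strictly positive $P$ that satisfies these conditions fits, provided each pair of type V or C has one table of rank one and one of rank two.*

Type E says that $h$ is independent of $(x,y)$ given the pair. Type X says that $y$ is independent of $(h,x)$ and that $h$ depends on $x$. These are the stated conditions, in both directions. In types V and C, the link $x\to y$ is needed exactly when the determinant is nonzero.

Suppose a pair of type V had tables $uv^T$ and $u'v'^T$. The determinant of their sum is $\det[u\;u']\det[v\;v']$, so $u,u'$ are parallel or $v,v'$ are parallel. One finding is then independent of the other two variables, and its link to $h$ can be deleted. This contradicts minimality.

For the converse it remains to check that both links into $h$ are needed in types V and C. Let $M_i$ have rank one. If the entrywise ratio $M_j/M_i$ depended on only one finding, $M_j$ would have rank one as well. □

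### 2.2 Points and Lines

For an invertible table $M$,

$$\det(M+uv^T)=\det M\cdot\big(1-\ell(u)\big),\qquad\text{where }\ \ell(u)=-v^TM^{-1}u. \tag{1}$$

Thus, once $v$ is fixed, a table of rank one is a point $u$ of the plane, and a table of rank two determines the line $\ell=1$. A local network of type V says that the point lies on the line.

In the story, the comparison with visitors gives $M_{worker}=uv^T$, and the comparison with executives gives $M_{executive}=\mu uv^T$. By Lemma 1, $M_{spy}$ has rank two. The two networks of type V now give $\ell(u)=1$ and $\ell(\mu u)=1$, so $\mu=1$. The story is consistent, since it is fitted by the tables

$$M_{worker}=M_{executive}=\tfrac1{28}\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad M_{visitor}=\tfrac1{28}\begin{pmatrix}1&1\\2&2\end{pmatrix},\quad M_{spy}=\tfrac1{28}\begin{pmatrix}1&3\\3&7\end{pmatrix}.$$

The same reasoning applies to larger figures.

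**Definition** A *configuration* consists of finitely many names of *points* and *lines*, and a list of statements about pairs of them. A *solution* assigns a nonzero vector $u_p\in\mathbb R^2$ to each point $p$ and a linear form $\ell_k$ to each line $k$, so that all statements hold. The permitted statements are:

| Statement | Meaning | Type |
|---|---|---|
| $p,q$ share a ray | $u_q$ is a positive multiple of $u_p$ | E |
| $p,q$ span the plane | $u_p,u_q$ are linearly independent | X |
| $k$ passes through $p$ | $\ell_k(u_p)=1$ | V |
| $k$ misses $p$ | $\ell_k(u_p)\ne1$ | C |
| $k,k'$ are parallel | $\ell_{k'}$ is a positive multiple of $\ell_k$ | E |

Each pair occurs in at most one statement, and each line must be stated to pass through some point. Different names may receive the same value.

The *topology of a configuration* has a hypothesis for each point and each line, and one more, called the *hub*. Each statement contributes a local network of the type listed. In addition, the hub is compared with every point by a network of type X. This cover is connected, and the topology is elementary.

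**Lemma 2** *(a) If $P$ fits the topology of a configuration, then the configuration has a solution in which the coordinates of each $u_p$ sum to $P(h=p)$.*

*(b) Suppose a solution has $u_p=(s_p,z_p)$ with $s_p>0$ for every point, and has $\ell_k(0,1)\ne0$ for every line. Then some strictly positive $P$ fits the topology and gives the points priors proportional to the $s_p$.*

To prove (a), note that the comparisons with the hub give $M_p=u_pv^T$ for every point. The vector $v$ is the distribution of $y$ given the hub, so it is common to all points. Each line is in a pair of type V with some point, so its table has rank two. Define $\ell_k$ by Eq. (1). Every statement now follows from Lemma 1 and Eq. (1).

To prove (b), change coordinates by

$$(s,z)\mapsto\big((s+\varepsilon z)/2,\ (s-\varepsilon z)/2\big),$$

and transform the forms accordingly. The statements are preserved, and the new coordinates of $u_p$ sum to $s_p$. Since $\ell_k(0,1)\neq0$, the kernel of each $\ell_k$ contains a vector with $s=1$. For small $\varepsilon>0$, these vectors and all the points are mapped into the open positive quadrant.

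Put $v=(\frac12,\frac12)^T$ and $M_p=u_pv^T$. Each nonzero form $\ell_k$ vanishes somewhere in the open quadrant, so it takes negative values there. Hence the quadrant contains two distinct vectors on which $\ell_k=-\frac12$. They are linearly independent, and we take them as the columns of $M_k$. Viewing $\ell_k$ as a row vector, we have $\ell_kM_k=-v^T$, so $\ell_k$ is the form in Eq. (1).

Among forms that are positive multiples of one another, make this choice once and assign $M_k/\lambda$ to $\lambda\ell_k$. Parallel lines then have proportional tables. Give the hub a table $uv^T$, with $u$ positive and parallel to no point. Finally, divide all tables by their total. The converse part of Lemma 1 shows that the resulting distribution fits. □

### 2.3 The Priors That a Topology Allows

A set is *semialgebraic over the integers* if it is defined by a Boolean combination of polynomial equations and inequalities with integer coefficients. Fitting a topology is a condition of this kind on the joint table. By the Tarski–Seidenberg theorem, which says that such sets are closed under projection, the relative priors allowed by any topology also form such a set. There is no other restriction:

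**Theorem 1** *Let $\Sigma$ be a set of strictly positive probability vectors of length $m$ that is semialgebraic over the integers. There is an elementary topology, whose hypotheses include $h_1,\dots,h_m$, such that the vector*

$$\big(P(h_i\mid\{h_1,\dots,h_m\})\big)_{i=1}^m$$

*lies in $\Sigma$ for every $P$ that fits, and every vector of $\Sigma$ is obtained from a strictly positive $P$ that fits.*

The proof builds a configuration. Start with a point $\star$. An *axis point* is $\star$ itself or a point stated to share a ray with $\star$. In a solution, the *value* of an axis point $a$ is the positive number $r_a$ with $u_a=u_\star/r_a$. Every line through $a$ then satisfies

$$\ell(u_\star)=r_a. \tag{2}$$

In the solution given by Lemma 2(a), $r_a=P(\star)/P(a)$.

We give three constructions, each of which imposes one relation on values by means of new points and lines. For each we check that the relation holds in every solution. We also check that positive values satisfying the relation extend to a solution of the kind required in Lemma 2(b), with $u_a=(1/r_a,0)$ for the axis points.

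*The relation $r_a\ne r_b$.* Add a line that passes through $a$ and misses $b$. The relation follows from Eq. (2). Conversely, take $\ell(s,z)=r_as+z$.

*The relation $r_ar_d=r_br_c$.* Add points $p,q$ that share a ray. Add four lines, with forms $\ell_1,\dots,\ell_4$, passing respectively through

$$\{a,p\},\quad\{b,q\},\quad\{c,p\},\quad\{d,q\}.$$

State that the first two are parallel and that the last two are parallel. If $u_p=\mu u_q$, then $\ell_2=\mu\ell_1$ and $\ell_4=\mu\ell_3$. By Eq. (2), $r_b=\mu r_a$ and $r_d=\mu r_c$, and the relation follows.

Conversely, let $\mu=r_b/r_a$, $u_p=(\sigma,1)$ and $u_q=u_p/\mu$. Take

$$\ell_1=r_as+(1-r_a\sigma)z,\qquad \ell_3=r_cs+(1-r_c\sigma)z,$$

with $\ell_2=\mu\ell_1$ and $\ell_4=\mu\ell_3$. For small $\sigma>0$ the coefficients of $z$ are nonzero.

*The relation $r_a+r_d=r_b+r_c$.* Add points $p,p'$ that share a ray and points $q,q'$ that share a ray, and state that $p,q$ span the plane. Add four lines passing respectively through

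$$\{a,p,q\},\quad\{b,p',q\},\quad\{c,p,q'\},\quad\{d,p',q'\}.$$

The forms $\ell_1-\ell_3$ and $\ell_4-\ell_2$ vanish on the ray of $p$. The forms $\ell_1-\ell_2$ and $\ell_4-\ell_3$ vanish on the ray of $q$. Hence $\ell_1+\ell_4-\ell_2-\ell_3$ vanishes on both rays and is zero. Evaluating it at $u_\star$ gives the relation.

Conversely, choose $\alpha$ with $\max(0,r_a-r_b)<\alpha<\min(r_a,r_c)$. This interval is nonempty because all four values are positive. The numbers $\beta=r_a-\alpha$, $\beta'=r_c-\alpha$ and $\alpha'=r_b-r_a+\alpha$ are positive, and

$$r_a=\alpha+\beta,\quad r_b=\alpha'+\beta,\quad r_c=\alpha+\beta',\quad r_d=\alpha'+\beta'.$$

Take $u_p=(1,1)/(2\alpha)$, $u_q=(1,-1)/(2\beta)$ and $\ell_1=(\alpha+\beta)s+(\alpha-\beta)z$. Define the other points and lines by the same formulas, with primes inserted as appropriate. The coefficients of $z$ are nonzero for all but at most four choices of $\alpha$.

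Since $r_\star=1$, the second construction expresses $r_a=r_b$ and $r_ar_b=r_c$. To express $r_a+r_b=r_c$, add axis points with values $\tau$ and $\omega$, and three more for the products $\tau r_a$, $\tau r_b$ and $\tau r_c$. Require

$$\tau\ne1,\qquad \omega+r_a=\tau r_a+r_c,\qquad \omega+\tau r_b=\tau r_c+r_b.$$

Subtracting the equations gives $(\tau-1)(r_a+r_b-r_c)=0$, so $r_a+r_b=r_c$. Conversely, when $r_a+r_b=r_c$, take $\tau=2$ and $\omega=r_a+r_c$.

We can now impose any equation $F=0$, with integer coefficients, on positive unknowns. Move the negative terms to the other side, add $1$ to both sides, and evaluate each side by sums and products. All intermediate values are positive.

Finally, consider the set of positive vectors $(r_1,\dots,r_m)$ with $(1/r_1,\dots,1/r_m)\in\Sigma$. It is defined by conjunctions and disjunctions of conditions $f=0$ and $f>0$. Replace each $f>0$ by $f-w=0$, with a new positive unknown $w$. Replace disjunctions by products and conjunctions by sums of squares. The set is thus the projection of the positive solutions of one equation $F=0$.

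Impose this equation, and let $h_i$ be the axis point for $r_i$. The priors of $h_1,\dots,h_m$ are proportional to $1/r_1,\dots,1/r_m$, and these numbers sum to one. The two parts of Lemma 2 give the two claims. □

For example, some elementary topology forces $P(h_1\mid\{h_1,h_2\})=(\sqrt5-1)/2$. It is consistent, but it cannot be quantified with rational numbers, because rational tables would make every ratio of priors rational.

The networks of type E contain no finding, but this is inessential. One may add to every local network a clue whose only parent is $h$, and give it a different distribution under each hypothesis. The allowed priors do not change.

### 2.4 Testing Consistency

Heckerman [1990] gives a combinatorial test of consistency under his four assumptions. Without the first of them, the problem becomes algebraic.

Let $\exists\mathbb R$ be the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP. Deciding whether a system of quadratic equations with integer coefficients has a real solution is complete for this class [Schaefer and Štefankovič, 2017].

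**Theorem 2** *Deciding whether an elementary topology is consistent is $\exists\mathbb R$-complete. The same holds if the fitting distribution is required to be strictly positive.*

For membership, use four unknowns per hypothesis. Each local network imposes a Boolean combination of a bounded number of polynomial conditions on eight of them.

For hardness, take a system of quadratic equations and write each unknown as a difference of two positive unknowns. Impose the equations as in the proof of Theorem 1, building each coefficient from $1$ by doubling and adding. The configuration has polynomial size. If its topology is consistent, the system has a solution by Lemma 2(a). If the system has a solution, a strictly positive distribution fits by Lemma 2(b). □

## 3 Representation and Size

### 3.1 Balanced Sets of Hypotheses

When $h$ is a root, a comprehensive local network for $A$ also describes every subset of $A$, since only the table of $h$ needs to change. Smaller sets of hypotheses therefore never require larger networks. The next example suggests why this fails in general:

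> A long process of intelligence gathering ends in an alert level $t$, which affects who comes to the gate. Compared with what the process would produce unaided, spies are seen more often at high levels, and workers and visitors at low levels. The tendency of spies exactly offsets that of workers. It also exactly offsets that of visitors.

Conditioning on $\{spy,worker\}$ or on $\{spy,visitor\}$ leaves the process undisturbed, so its own network can be used. Conditioning on any other set biases the outcome of the process and induces links throughout it. The two good sets form a connected cover, but they do not form a partition.

We now show that the induced links can be neither avoided nor neglected. Distances are in total variation. Networks have full tables and no additional variables.

**Definition** A quantified local network for $A$ is *$\varepsilon$-accurate* if it represents a distribution within distance $\varepsilon$ of $P(\cdot\mid A)$. A network that omits some findings is taken to represent every distribution in which the depicted variables follow the network and the omitted findings are jointly independent of them. A similarity network or multinet is $\varepsilon$-accurate if all its local networks are.

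**Theorem 3** *Let $r\ge2$, let $L\ge3$ be odd, and let $n=2L^2+1$. There is a strictly positive distribution on $r+1$ hypotheses and $n$ ternary findings with the following properties.*

*(a) It has a similarity network of two local networks, each covering $r$ hypotheses. The two share an order, and no node has more than four parents.*

*(b) Every $1/(40r)$-accurate Bayesian multinet has a node with at least $L-1$ findings as parents, and hence a table of at least $3^{L-1}$ rows.*

*(c) The same is true of every $1/(40r)$-accurate similarity network whose cover has no set of exactly $r$ hypotheses.*

A single Bayesian network is a multinet with one set, so (b) applies to it too. The proof occupies the next two subsections.

### 3.2 A Process Whose Outcome Is Hard to Bias

Let $\Gamma$ be the $L\times L$ toroidal grid. It has $2L^2$ edges, and its $L$ rows and $L$ columns are cycles of odd length. Fix a vertex $o$. The findings are a variable $y_e$ for each edge and one more variable $t$, all with values in the field of three elements. Let $W$ be the space of solutions of the vertex equations

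$$\sum_{e\ni o}y_e=t,\qquad\qquad\sum_{e\ni a}y_e=0\quad(a\ne o),$$

and let $Q_0$ be the uniform distribution on $W$.

For a function $\varphi$ from the vertices to the field, and an edge $e=ab$, put $c_\varphi(e)=\varphi(a)+\varphi(b)$. The linear relations that hold on $W$ are the combinations of the vertex equations, namely

$$\sum_e c_\varphi(e)\,y_e=\varphi(o)\,t. \tag{3}$$

Two elementary facts are used. First, under $Q_0$ a linear form is uniform and independent of a given list of findings, unless it agrees on $W$ with a linear combination of them. Second, $\varphi$ alternates in sign along edges where $c_\varphi=0$. So if $c_\varphi$ vanishes on a connected subgraph that contains an odd cycle, then $\varphi$ vanishes on that subgraph. In particular, $t=0$ is not one of the relations (3), and $t$ is uniform under $Q_0$.

The distribution $Q_0$ has a small network. Take a spanning tree of $\Gamma$ rooted at $o$, and let the edges outside the tree be independent uniform roots. Working up from the leaves, compute the edge above each vertex from the other three edges at that vertex. Last, compute $t$ from the four edges at $o$. Call this network $D$.

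**Lemma 3** *For every ordering of the edges of $\Gamma$, there is an edge $e$ such that:*

*(a) on $W$, $t$ is a linear combination of $y_e$ and earlier edge variables, in which $y_e$ has a nonzero coefficient;*

*(b) for every set $S$ of at most $L-2$ earlier edges, $y_e$ is uniform and independent of $(t,y_S)$ under $Q_0$.*

Let $e$ be the last edge such that $e$ and the edges after it contain an odd cycle $Z$. The edges after $e$ form a bipartite graph $B$. Thus $Z$ consists of $e$ and a path of even length in $B$.

For (a), color the vertices with $\varphi=\pm1$ so that each edge of $B$ joins opposite colors and $\varphi(o)=1$. Then $c_\varphi$ vanishes on $B$, and $c_\varphi(e)=\pm2\ne0$. Eq. (3) is the required relation.

If (b) fails, there is a $\varphi$ for which $c_\varphi$ is nonzero on $e$ and zero outside $S\cup\{e\}$. This $\varphi$ alternates in sign along the path $Z-e$. Since $c_\varphi(e)\ne0$, it is nonzero at every vertex of $Z$.

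On the other hand, $S\cup\{e\}$ has at most $L-1$ edges, so some row and some column contain none of them. Both are odd cycles, so $\varphi$ vanishes on both. Hence $Z$ avoids the vertices of this row and this column. But deleting those vertices leaves a rectangular grid, which has no odd cycle. □

### 3.3 Completing the Proof

To obtain positivity, add to each computed node of $D$ an independent noise term, equal to $0$ with probability $1-\eta$ and to each of $\pm1$ with probability $\eta/2$. The resulting distribution $Q$ is strictly positive, factors according to $D$, and is within $L^2\eta$ of $Q_0$. The variable $t$ is still uniform, since it is its former linear function of the roots plus a function of the noise.

Name the hypotheses $0,1,\dots,r$, and put

$$p_0=\frac{r-1}{2r-1},\quad w_0=-\frac12,\qquad\qquad p_i=\frac1{2r-1},\quad w_i=\frac12\quad(i\ge1).$$

Let $g(t)$ take the real values $0,1,-1$ at the three values of $t$. Define

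$$P(h=i,y,t)=p_i\,\big(1+w_i\,g(t)\big)\,Q(y,t). \tag{4}$$

This is a strictly positive distribution with priors $p_i$. Define $P_0$ in the same way from $Q_0$. Choose $\eta$ so small that $P(\cdot\mid A)$ is within $1/(400r)$ of $P_0(\cdot\mid A)$ for every nonempty $A$.

Given $A$, the distribution of $t$ is $(1+\lambda_Ag(t))/3$ under both $P$ and $P_0$, where $\lambda_A$ is the mean of $w_h$ given $A$. If $0\notin A$, then $\lambda_A=\frac12$. If $A$ consists of $0$ and $j$ other hypotheses, then

$$\lambda_A=\frac{j-r+1}{2(j+r-1)}.$$

Call $A$ *balanced* if $\lambda_A=0$, that is, if it consists of $0$ and exactly $r-1$ other hypotheses. For every other nonempty $A$, the distance of $t$ from uniform is

$$|\lambda_A|/3>1/(12r). \tag{5}$$

*Part (a).* If $A$ is balanced, Eq. (4) shows that $P(y,t\mid A)=Q(y,t)$ and that $h$ depends on the findings only through $t$. So $P(\cdot\mid A)$ factors according to $D$ with the added link $t\to h$, and any superfluous links may be deleted. The balanced sets $\{0,1,\dots,r-1\}$ and $\{0,2,\dots,r\}$ form a connected cover.

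For the remaining parts, let $R$ be a distribution within $1/(40r)$ of $P(\cdot\mid A)$. Its distance $\delta$ from $P_0(\cdot\mid A)$ is at most $11/(400r)$, so

$$3\delta<1/(12r). \tag{6}$$

*Part (b).* A balanced set contains $0$ and misses some hypothesis, so every partition has an unbalanced set $A$. Suppose $R$ factors according to a network for $A$ on all the variables. Take a topological order of this network, and let $e$ be the edge that Lemma 3 gives for the induced ordering of edges. Suppose that $y_e$ has at most $L-2$ edge variables among its parents $\Pi$.

Under $P_0(\cdot\mid A)$, the distribution of $y$ given $(h,t)$ is $Q_0(y\mid t)$. By Lemma 3(b), $y_e$ is therefore uniform and independent of $\Pi$, even if $\Pi$ contains $h$ or $t$. By the triangle inequality, $R(\Pi,y_e)$ is within $2\delta$ of the product of $R(\Pi)$ with the uniform distribution.

Let $U$ be the list of all variables that precede $y_e$, and let $R'$ be the product of $R(U)$ with the uniform distribution of $y_e$. Since $R(y_e\mid U)=R(y_e\mid\Pi)$, the distance between $R(U,y_e)$ and $R'$ is also at most $2\delta$. Hence $R'$ is within $3\delta$ of $P_0(U,y_e\mid A)$.

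Now consider the linear combination in Lemma 3(a), which is a function of $(U,y_e)$. It is uniform under $R'$, and it equals $t$ under $P_0(\cdot\mid A)$. So the distribution of $t$ given $A$ is within $3\delta$ of uniform. This contradicts Eqs. (5) and (6).

*Part (c).* A connected cover has a set $A$ that contains $0$ and some other hypothesis. Since $|A|\ne r$, this set is unbalanced. We show that its local network omits no finding, after which the argument of part (b) applies.

Suppose it omits all findings. Then $h$ and $t$ are independent under $R$, so $P_0(h,t\mid A)$ is within $3\delta$ of the product of its marginals. By Eq. (4), that distance is $2\alpha(1-\alpha)/3$, where $\alpha=P(h=0\mid A)$. Since $\alpha\ge1/3$ and $1-\alpha\ge1/r$, the distance is at least $2/(9r)$. This contradicts Eq. (6).

Suppose it omits some findings but not all. The depicted and the omitted findings form two groups that are independent under $R$. Since $\Gamma$ is connected, some vertex equation involves both groups. Write it as $\xi=\xi'$, where $\xi$ is the sum of its edge variables in the group not containing $t$, and $\xi'$ depends only on the other group.

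If $\xi$ has four terms, the vertex is $o$ and $\xi=t$ on $W$. If it has one, two or three terms, then deleting those edges leaves $\Gamma$ connected and with an odd cycle. No relation (3) then makes $\xi$ a multiple of $t$, so $\xi$ is uniform given $t$. In either case, each value of $\xi$ has probability at most $\frac12$ under $P_0(\cdot\mid A)$.

Independence now gives $R(\xi=\xi')\le\frac12+\delta$. But $\xi=\xi'$ holds surely under $P_0$, so $R(\xi=\xi')\ge1-\delta$. Hence $\delta\ge\frac14$, which again contradicts Eq. (6). □

For $r=2$ the example has three hypotheses, compared in two pairs. Even in this case, no algorithm can convert similarity networks to multinets of polynomial size, either exactly or with error $1/80$ per local network. For $r\ge3$, the theorem shows that the hypergraph covers admitted by Geiger and Heckerman [1991] can be far more economical than covers by pairs, and that each increase in the size of the sets brings a further saving.

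## 4 Summary

This paper shows that the position of the hypothesis variable changes what a similarity network is able to say. When it is a root, the graphs leave the priors free, and a set of hypotheses can always be split without enlarging its network.

When it has parents, both properties fail. Graphs on three nodes, read as minimal I-maps and applied to enough pairs of hypotheses, can impose any integer semialgebraic condition on the relative priors of chosen hypotheses, and testing their consistency is $\exists\mathbb R$-complete. An expert who draws such graphs may be making numerical commitments without knowing it. In return, overlapping sets can represent in linear size distributions for which every multinet with full tables has size $2^{\Omega(\sqrt n)}$, even approximately.

Three questions are left open: (1) whether Theorem 1 holds, with more findings, when the similarity graph is a tree, (2) whether additional findings can take the place of the auxiliary hypotheses, and (3) whether $\sqrt n$ can be improved to $n$ in Theorem 3.
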